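# A SHORT PROOF OF SCHECHTER'S FREE STEERING THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The relaxation method minimizes a function of several variables by minimizing in one variable at a time. It is called free steering when the variables may be taken in any order, provided that each is taken infinitely often. Schechter [1, Theorem 3.1] proved that every such process converges if the function has a continuous, positive definite Hessian and the process starts in a bounded solvent set (see §2). This extended results of Ostrowski [2] on linear systems. Later work on nonlinear relaxation includes [3; 4; 5, §14.6; 6], and related theorems for Bregman projections and dual ascent are in [7; 8].

The difficulty is that arbitrarily many steps may pass between two uses of a variable. Schechter bounds the Hessian above and below, shows that the steps become short, and traps the iterates in a small cap of a level set. The simplest earlier argument I know is the one used for projections, as in [7]. It follows the sequence forward from near a limit point to the first step that treats a condition violated at that point. It then needs a separate proof that this step is short.

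The proof below goes back to the *last* such step, after which the violated equation holds exactly. As a result, no step has to be shown short, and no Hessian bounds or trapping neighborhoods are needed. The full theorem follows from compactness and the tangent plane inequality.

Two ingredients are borrowed. The division of the indices according to the gradient at a limit point, with the observation that one class of steps is parallel to the tangent plane there, is Schechter's. Looking back to the latest use of a variable is routine when the gaps between uses are bounded, where it is combined with a step estimate (see, for example, [9, §3.1]). The point of this note is that together they need neither a bound on the gaps nor a step estimate. I have not seen this combination elsewhere. However, I have not checked the full texts of [2]–[8], and I describe the projection argument from memory.

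**2. Definitions.** Let $K$ be a convex domain in Euclidean space $E_n$. Let $G$ be a real function of class $C^2$ on $K$, with gradient $r(u)$ and Hessian $A(u)=(a_{ij}(u))$. Assume that

(a) $A(u)$ is positive definite for every $u\in K$.

In [1], $G$ is also assumed to be bounded below. This will not be needed.

Taylor's formula and (a) give $G(u)>G(v)+r(v)^T(u-v)$ for distinct $u,v\in K$. In particular,

$$
r(v)^T(u-v)=0 \ \text{ and }\ u\ne v \quad\Longrightarrow\quad G(u)>G(v). \tag{2.1}
$$

Thus any solution of

$$
r(u)=0 \tag{2.2}
$$

is the strict minimum point of $G$ on $K$, and there is at most one solution.

Following [1], call a convex set $D$ with $\overline D\subset K$ *solvent* if, for each $u\in D$ and each index $k$, some $v\in D$ satisfies $r_k(v)=0$ and agrees with $u$ outside the $k$th coordinate. By (2.1), $v$ is the strict minimum point of $G$ on that coordinate line in $K$, so it is uniquely determined.

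Let $i_1,i_2,\dots$ be a sequence in $\{1,\dots,n\}$ which takes every value infinitely often. The *relaxation process* starting at $u^0\in D$ is the sequence in $D$ determined, for $p\ge 1$, by

$$
u^p_k=u^{p-1}_k \qquad (k\ne i_p), \tag{2.3}
$$

$$
r_{i_p}(u^p)=0. \tag{2.4}
$$

Here step $p$ produces $u^p$, so the numbering of the $i_p$ differs by one from that of [1].

**3. Convergence of the sequence.**

THEOREM 3.1 (Schechter). *Suppose that $G\in C^2(K)$ satisfies* (a) *and that $D$ is a nonempty bounded solvent set. Then* (2.2) *has exactly one solution in $K$, and every relaxation process starting in $D$ converges to it.*

**Proof.** The iterates lie in the compact set $\overline D\subset K$. Let $x$ be any limit point. It suffices to prove that $r(x)=0$. For then (2.2) has a solution, which is unique by §2, and a bounded sequence with only one limit point converges.

By (2.3) and (2.4), $r(u^p)^T(u^{p-1}-u^p)=0$. Hence $G(u^p)$ is non-increasing by (2.1), and so $G(u^p)\to G(x)$.

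Suppose that $r(x)\neq0$. Since every index recurs, the set

$$
P=\{\,p\ge1 : r_{i_p}(x)\ne0\,\}
$$

is infinite. For large $p$ let $p'$ be the largest member of $P$ not exceeding $p$, so that $p'\to\infty$ with $p$. The steps $p'+1,\dots,p$, if there are any, change only coordinates in which $r(x)$ vanishes. Therefore

$$
r(x)^T(u^{p'}-u^p)=0. \tag{3.1}
$$

Let $p\to\infty$ along a subsequence on which $u^p\to x$, $u^{p'}$ tends to some $y\in\overline D$, and $i_{p'}$ has a constant value $k$. From (3.1), the convergence of $G(u^p)$, and (2.4), respectively,

$$
r(x)^T(y-x)=0,\qquad G(y)=G(x),\qquad r_k(y)=0. \tag{3.2}
$$

By (2.1) the first two equations force $y=x$. The third then reads $r_k(x)=0$, contrary to $p'\in P$. ∎

**4. Remarks.** 1. The forward argument mentioned in §1 would use the smallest member $p''$ of $P$ exceeding $p$. The reasoning above then gives $u^{p''-1}\to x$ along a subsequence. But the equation $r_{i_{p''}}=0$ is known at $u^{p''}$, and step $p''$ may change $r(x)^Tu$. One must therefore also prove that $u^{p''}-u^{p''-1}\to0$. With the backward choice, (2.4) and (3.1) concern the same iterate $u^{p'}$, and this part of the proof disappears.

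2. Second derivatives entered only through (2.1). That implication holds for every strictly convex $G\in C^1(K)$, since the restriction of $G$ to the segment from $v$ to $u$ is strictly convex with derivative zero at $v$. Solvency served only to define the iterates and keep them in $D$. Equation (2.4) served only to make $G(u^p)$ monotone and to give $r_k(y)=0$. The same proof therefore yields the following statement.

*Let $G\in C^1(K)$ be strictly convex. Let $\{u^p\}$ lie in a compact subset of $K$ and satisfy* (2.3), *with every index used infinitely often. If $G(u^p)$ is non-increasing and $r_{i_p}(u^p)\to0$, then* (2.2) *has exactly one solution and $u^p$ converges to it.*

**5. Approximate relaxation.** Remark 2 also covers the process of [1, Theorem 6.1], in which (2.4) is replaced by one relaxed Newton step.

Let $K=E_n$, let $G\in C^2$ satisfy (a), and assume that $K_0=\{u: G(u)\le G(u^0)\}$ is bounded, hence compact. Assume also that there are constants $\beta_k$ with $a_{kk}(u)\le\beta_k$ on $E_n$, and put

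$$
\gamma_0=\min_k\ \min_{u\in K_0}\ a_{kk}(u)/\beta_k>0 .
$$

With $\{i_p\}$ as in §2 and $e_k$ the $k$th unit vector, define

$$
u^p=u^{p-1}+t_pe_k,\qquad t_p=-\omega_p\,\frac{r_k(u^{p-1})}{a_{kk}(u^{p-1})},\qquad k=i_p. \tag{5.1}
$$

THEOREM 5.1 (Schechter). *Under the assumptions of this section, let $0<\gamma<\gamma_0$ and $\gamma\le\omega_p\le2\gamma_0-\gamma$ for all $p$. Then* (2.2) *has exactly one solution, and the process* (5.1) *converges to it.*

**Proof.** The descent estimate is essentially that of [1, §6]. Suppose that $u^{p-1}\in K_0$, and write $k=i_p$ and $a=a_{kk}(u^{p-1})$. Then $\gamma_0\beta_k\le a\le\beta_k$ and $r_k(u^{p-1})=-at_p/\omega_p$. Taylor's formula gives

$$
G(u^{p-1})-G(u^p)\ \ge\ \Big(\frac a{\omega_p}-\frac{\beta_k}2\Big)t_p^2\ \ge\ \frac{\gamma\,\min_j\beta_j}{2(2\gamma_0-\gamma)}\,t_p^2 .
$$

By induction all the iterates lie in $K_0$ and $G(u^p)$ is non-increasing. Since $G$ is bounded on $K_0$, it follows that $t_p\to0$. Consequently

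$$
|r_k(u^p)|\le|r_k(u^{p-1})|+\beta_k|t_p|\le(1+1/\gamma)\,|t_p|\max_j\beta_j\to0,
$$

and Remark 2 applies. ∎

## BIBLIOGRAPHY

1. S. Schechter, *Iteration methods for nonlinear problems*, Trans. Amer. Math. Soc. **104** (1962), 179–189.

2. A. M. Ostrowski, *On the linear iteration procedures for symmetric matrices*, Rend. Mat. e Appl. (5) **14** (1954), 140–163.

3. S. Schechter, *Relaxation methods for convex problems*, SIAM J. Numer. Anal. **5** (1968), 601–612.

4. R. M. Elkin, *Convergence theorems for Gauss-Seidel and other minimization algorithms*, Technical Report 68-59, University of Maryland, College Park, 1968.

5. J. M. Ortega and W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, New York, 1970.

6. M. E. Brewster and R. Kannan, *Varying relaxation parameters in nonlinear successive overrelaxation*, Computing **34** (1985), 81–85.

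7. H. H. Bauschke and J. M. Borwein, *Legendre functions and the method of random Bregman projections*, J. Convex Anal. **4** (1997), 27–67.

8. K. C. Kiwiel, *Free-steering relaxation methods for problems with strictly convex costs and linear constraints*, Math. Oper. Res. **22** (1997), 326–349.

9. C. Rusu, *Scaled coordinate descent for convex quadratic programs*, arXiv:2611.34123, 2026.
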